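# Under-approximating quadratic maps with a fixed number of outputs in randomized polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study under-approximations of the image of a high-dimensional box by a vector-valued quadratic map. This image is in general non-convex, and testing membership in it is NP-hard. For any fixed number of outputs, we give a randomized polynomial-time algorithm that computes a semialgebraic subset of the image. With high probability, this subset contains the whole image of the box shrunk by a factor $O(\sqrt{\log N})$, where $N$ is the number of inputs. The same holds for a product of $N$ Euclidean balls. Both inclusions are exact, the constant in the factor is absolute, and nothing is assumed on the Jacobian. We deduce a second-order AE extension for Taylor models whose disturbances are bounded in the remainder. We also deduce a logarithmic approximation ratio for homogeneous quadratic maximization over concentric ellipsoids, with any fixed number of additional indefinite constraints. Unless NP = RP, no comparable guarantee exists for cubic maps with two outputs, or for an unbounded number of outputs. The exponent of the running time depends on the number of outputs and is large, so the result is theoretical.

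## 1. Introduction

An under-approximation of a reachable set is a set of states that are all proved reachable. Computing one comes down to under-approximating the range of a vector-valued function. Often this function has few outputs, such as a position, and many inputs, such as the control values over a long horizon.

Goubault and Putot (2021) proposed to do this from Taylor models. Their order 2 extension is cheap because it bounds the quadratic term as a remainder. That term can then only reduce the result, and at most a point is left when the gradient vanishes at the center of the box. They note that under-approximating the range of the approximant itself may be difficult. This leaves a basic question. Can the non-linear terms be used to prove states reachable, jointly for all outputs, in polynomial time, and with a guaranteed precision?

#### Contents and contributions

We answer positively at order 2, for a fixed number $n$ of outputs. For a quadratic map $f$ and a product $\mathbf x$ of $N$ intervals or balls, we compute in randomized polynomial time a set $\mathcal I$ with

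$$f(\mathbf x/\kappa)\subseteq\mathcal I\subseteq f(\mathbf x),\qquad \kappa=O(\sqrt{\log N}).$$

The second inclusion always holds, and the first holds with high probability.

- Section 2 recalls the algebraic tools and treats a single ball.
- Section 3 states the main result, Theorem 3, and proves a version with an inverse polynomial error on the outputs.
- Section 4 removes this error. Polynomially many preconditioners make a slightly perturbed map uniformly regular at every input point.
- Section 5 gives applications to robust ranges, discrete-time systems and quadratic optimization.
- Section 6 shows that the restrictions on the degree and on $n$ are necessary unless NP = RP.

#### Related work

Interval methods for joint ranges rely on a Jacobian of full rank (Goldsztejn and Jaulin, 2010; Mullier et al., 2013) or on an assignment of inputs to outputs (Goubault and Putot, 2021, 2023). Dymarsky et al. (2018) identify convex parts of quadratic images. Images of boxes by polynomial maps are also known as polynomial zonotopes, for which intersection tests are NP-hard (Huang et al., 2023).

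Two lines of work are closest to ours. First, a fixed number of quadratic equations can be solved exactly in polynomial time (Barvinok, 1993; Grigoriev and Pasechnik, 2005). Applied to the ball inscribed in $\mathbf x$, this gives $\kappa=\sqrt N$.

Second, semidefinite relaxation approximates the maximum of one quadratic form over $N$ concentric ellipsoids within $O(\log N)$ (Nemirovski et al., 1999; see also Charikar and Wirth, 2004). This corresponds to our factor for a single output. Ben-Tal et al. (2002) and He et al. (2008) allow one indefinite constraint in addition. He et al. ask whether more can be allowed, and show that the relaxation then has no data-independent ratio. We know of no earlier polylogarithmic guarantee for an arbitrary fixed $n$.

Several ideas in the proofs are borrowed. Adding nearly orthogonal vectors recalls the diagonalization of Brauer (1945). Rounding a relaxation after a few guesses is in the spirit of Barak et al. (2011). Lemma 5 is a monotone variant of the barycentric spanners of Awerbuch and Kleinberg (2004). Lemma 7 approximately solves a matrix equation of the type studied by Helton et al. (2007), by a scaled Newton-like iteration.

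#### Notations

We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, $\preceq$ for the semidefinite order, and $B(y,r)$ for a closed Euclidean ball.

Input coordinates are partitioned into $N$ blocks, and $|x|_*$ is the largest Euclidean norm of a block of $x$. The input set is $\mathbf x=\{x:|x|_*\le1\}$. It is the box $[-1,1]^N$ when all blocks have size one. The range of $f$ over $\mathbf x$ is written $f(\mathbf x)$.

A quadratic map has components $f_j(x)=x^TA_jx+2b_j^Tx+f_j(0)$, with $A_j$ symmetric. Input data are rational, and time is measured in bit operations. Polynomial bounds and unnamed constants may depend on the number of outputs, unless they are called absolute.

## 2. Background: exact ranges over balls

We use the following facts (Basu et al., 2006, Chapters 13 and 14), referred to as (QE). Suppose that the total number of free and bound variables is fixed.

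- Quantifier elimination over the reals takes time polynomial in the formula length, the degrees and the bit sizes. So does listing the realizable sign vectors of a family of polynomials.
- The degrees and bit sizes of the polynomials produced by elimination are polynomially bounded in those of the input polynomials, independently of their number.

The next lemma follows the method of Grigoriev and Pasechnik (2005).

**Lemma 1.** Fix $n$. Given a quadratic $f:\mathbb R^m\to\mathbb R^n$ and a ball $B$ with rational center and radius, a quantifier-free description of $f(B)$ can be computed in polynomial time.

*Proof.* We may assume $B=B(0,1)$, and $m>n$ by (QE). Let $D_j=\mathrm{diag}(1^j,\dots,m^j)$ and $f^\varepsilon_j(x)=f_j(x)+\varepsilon x^TD_jx$.

Consider the set of $t\in\mathbb C$ for which $\lambda_0I+\sum_j\lambda_j(tA_j+D_j)$ has corank greater than $n$ for some nonzero $\lambda\in\mathbb C^{n+1}$. It is Zariski closed, since $\lambda$ ranges over a projective space. It does not contain $0$, since a nonzero polynomial of degree at most $n$ has at most $n$ roots. So it is finite. Hence, for all small $\varepsilon>0$ and all $\lambda\ne0$, the matrix
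$$H(\varepsilon,\lambda)=\lambda_0I+\sum_j\lambda_j(A_j+\varepsilon D_j)$$
has rank at least $m-n$.

Let $x^*\in B$, and let $x^\varepsilon$ be a point of least norm with $f^\varepsilon(x^\varepsilon)=f^\varepsilon(x^*)$. Then $x^\varepsilon\in B$, and $f(x^\varepsilon)\to f(x^*)$ as $\varepsilon\to0$. The multiplier rule gives $H(\varepsilon,\lambda)x^\varepsilon=-\sum_j\lambda_jb_j$ for some $\lambda\ne0$.

Choose an invertible submatrix of size $m-n$. By Cramer's rule, $x^\varepsilon=\xi(\varepsilon,\lambda,u)$, where $u$ consists of $n$ coordinates of $x^\varepsilon$. Here $\xi$ is one of at most $m^{2n}$ rational maps of degree $O(m)$, each computable by interpolation.

Thus $f(B)$ is the closure of the set of values $f(\xi(\varepsilon,\lambda,u))$ such that $\xi(\varepsilon,\lambda,u)$ is defined and lies in $B$. This description uses $O(n)$ variables, and (QE) applies. ∎

**Lemma 2.** Fix $n$. Given $f$ as above and an integer $Q$, one can compute in polynomial time a rational $\Delta>0$ with the following property. Let $B_0,\dots,B_q$ be any number of unit balls with centers in $(Q^{-1}\mathbb Z\cap[-Q,Q])^m$. If every point of $f(B_0)$ is within $\Delta$ of $U=\bigcup_{i\ge1}f(B_i)$, then $f(B_0)\subseteq U$.

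*Proof.* Let $h$ be the largest distance from a point of $f(B_0)$ to the closed set $U$. By Lemma 1, the singleton $\{h\}$ is defined by a formula in $O(n)$ variables, with polynomial degrees and bit sizes. By (QE), $h$ is a root of a nonzero integer polynomial whose bit size has a polynomial bound independent of $q$. Cauchy's root bound gives $\Delta$ such that $h=0$ or $h>\Delta$. ∎

## 3. A second-order extension with guaranteed precision

**Theorem 3.** There is an absolute constant $C$ such that, for each fixed $n$, a randomized algorithm does the following. Its input is a quadratic map $f:\mathbb R^m\to\mathbb R^n$, a partition of the coordinates into $N$ blocks, and an integer $\ell$. In time polynomial in $\ell$ and in the size of $f$, it returns a quantifier-free description of a set $\mathcal I\subseteq\mathbb R^n$ such that:

1. $\mathcal I\subseteq f(\mathbf x)$ always;
2. $f(\mathbf x/\kappa_N)\subseteq\mathcal I$ with probability at least $1-2^{-\ell}$, where $\kappa_N=C\sqrt{\ln 2N}$.

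The set $\mathcal I$ will be the image of a union of polynomially many small balls in $\mathbf x$. The difficulty is to find their centers. This section proves the following approximate version, and Section 4 completes the proof.

**Proposition 4.** Fix $k$. There is a computable integer $S(k,N)\le C'\sqrt{\ln(C_kN)}$, with $C'$ absolute, such that the following holds. Let $g:\mathbb R^d\to\mathbb R^k$ be quadratic, with $N$ blocks and coefficients bounded by an integer $M\ge2$. In time polynomial in $M$, $\ell$ and the size of $g$, a randomized algorithm lists rational points $y$ with $|y|_*\le S(k,N)$. With probability at least $1-2^{-\ell}$, every point of $g(\mathbf x)$ is within $1/M$ of one of the $g(y)$.

The procedure receives $O(\log dM)$ bits of advice about an unknown solution, which are later replaced by coin tosses. It maintains $k$ directions along which errors can be corrected. Each phase either doubles the volume of the errors that can be corrected, or finds a point whose error is correctable.

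### 3.1 Exchanging correction directions

Let $b=4^k$, $\omega_j=(4b)^j$ and $\rho=4\omega_k^2$. An ordered basis $\Gamma=(\gamma_1,\dots,\gamma_k)$ of $\mathbb R^k$ defines the norm
$$\Big\|\sum_jt_j\gamma_j\Big\|_\Gamma=\sum_j\omega_j|t_j|.$$
The weights ensure that an exchange never increases this norm, so that earlier estimates remain valid.

**Lemma 5.** If $\|\gamma\|_\Gamma\ge\rho$, one can delete an element of $\Gamma$ and append $\gamma$ so that the new basis $\Gamma'$ satisfies
$$\|\cdot\|_{\Gamma'}\le\|\cdot\|_\Gamma,\qquad|\det\Gamma'|\ge\|\gamma\|_\Gamma^{1/2}\,|\det\Gamma|.$$

*Proof.* Write $\gamma=\sum_jc_j\gamma_j$, and delete the $\gamma_i$ for which $|c_i|b^i$ is largest. Then $\|\gamma\|_\Gamma\le2\omega_k|c_i|$. Hence $|c_i|\ge\|\gamma\|_\Gamma^{1/2}\ge2\omega_k$, which gives the bound on the determinant.

For $j\ne i$ we have $\|\gamma_j\|_{\Gamma'}\le\omega_j$. Since $|c_j/c_i|\le b^{i-j}$,
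$$\|\gamma_i\|_{\Gamma'}\le\frac{\omega_k}{|c_i|}+\sum_{j<i}\omega_jb^{i-j}+\sum_{j>i}\omega_{j-1}b^{i-j}\le\frac12+\frac{\omega_i}3+\frac{b^i}3\le\omega_i.$$
The triangle inequality gives the comparison of norms. ∎

### 3.2 Sampling

A rational matrix $Y\succeq0$ can be factored in polynomial time as $ZZ^T$, with $Z$ rational and rectangular. For this, take an $LDL^T$ factorization and write each pivot as a sum of rational squares, using binary expansions. A *sample* of $Y$ is $w=Z\zeta$, where $\zeta$ has independent uniform signs. We need three standard properties.

**(S1)** $\mathbb E\,ww^T=Y$, and $\mathrm{Var}(w^THw)\le2\,\mathrm{tr}(HYHY)$ for symmetric $H$.

**(S2)** For any matrix $G$, we have $|Gw|^2\ge\frac14\mathbb E|Gw|^2$ with probability at least $3/16$.

**(S3)** Let $v$ be a sum of at most $r$ successive samples of adaptively chosen matrices, each having trace at most 2 on every block. Then a given block of $v$ has norm greater than $s\sqrt r$ with probability at most $2e^{-s^2/4}$.

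(S1) follows by expansion. It gives $\mathbb E|Gw|^4\le3(\mathbb E|Gw|^2)^2$, and (S2) is then the Paley–Zygmund inequality.

For (S3) we argue as Pinelis (1994). Convexity of $\cosh\sqrt t$ gives
$$\tfrac12(\cosh|p+q|+\cosh|p-q|)\le\cosh|p|\,\cosh|q|.$$
Applying this one sign at a time, a block $v'$ of $v$ satisfies $\mathbb E\cosh(\lambda|v'|)\le e^{\lambda^2r}$. Take $\lambda=s/(2\sqrt r)$ and apply Markov's inequality.

### 3.3 Proof of Proposition 4

Let $\eta=1/16$. The constants $\Phi\ge1$, $L$, $r$ and $\delta\le\eta/\sqrt{2k}$ depend only on $k$, and are chosen below in this order. Let $s\ge3$ be an integer with
$$2(N+k+1)e^{-s^2/4}\le\frac1{100L}.$$
Taking $s$ within a factor 2 of the least such integer, $S(k,N)=4s$ has the stated size.

Let $\varepsilon=1/(10skM)$. Fix $z\in\varepsilon\mathbb Z^k$ that is within $\varepsilon$, in each coordinate, of a point of $g(\mathbf x)$. We look for $x$ with $|x|_*\le4s$ such that $g(x)$ is within $9s\varepsilon$ of $z$ in each coordinate.

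Homogenize $g(x)-z+2\varepsilon t$, where $t\in\mathbb R^k$ is a slack variable. This gives a symmetric bilinear map $\mathcal A$, with values in $\mathbb R^k$, on vectors $u=(u_0,x,t)$. Each added coordinate forms its own block. Fix a vector $u^*$ with
$$u^*_0=1,\qquad|u^*|_*\le1,\qquad\mathcal A(u^*,u^*)=0.$$

#### Frames

The procedure maintains a basis $\Gamma$. A *reading* of a vector $w$ is a vector $\gamma$ with $\|\mathcal A(w,u^*)-\gamma\|_\Gamma\le\delta$. The advice can supply one with $O(\log(2+\|\gamma\|_\Gamma))$ self-delimiting bits, by rounding coordinates in the basis $\Gamma$.

A *frame* consists of $\Gamma$ and vectors $v_1,\dots,v_k$ such that each $\gamma_j$ is a reading of $v_j$ and
$$\|\mathcal A(v_i,v_j)\|_\Gamma\le1,\qquad|(v_j)_0|\le1,\qquad|v_j|_*\le s.\tag{1}$$
In the initial frame, the $v_j$ are the unit vectors of the slack coordinates, and $\Gamma$ is $\varepsilon$ times the standard basis.

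For $y=\sum_jt_j\gamma_j$, let $\|y\|_2$ be the Euclidean norm of the coordinates $\omega_jt_j$. Thus $\|y\|_2\le\|y\|_\Gamma\le\sqrt k\|y\|_2$. Let $\mathcal A^1,\dots,\mathcal A^k$ be the matrices of $\mathcal A$ in these coordinates, and put
$$\langle X,Y\rangle=\sum_j\mathrm{tr}(\mathcal A^jX\mathcal A^jY).$$
This form is symmetric. It is nonnegative, and hence monotone, on positive semidefinite matrices. Moreover $\langle uu^T,ww^T\rangle=\|\mathcal A(u,w)\|_2^2$.

#### The relaxation

A *phase* starts from a frame. It keeps a list of vectors with their readings, initially the pairs $(v_j,\gamma_j)$. The list will have bounded length.

For a quadratic form $q$, let $\mathbb E_Xq(u)$ be the value obtained by replacing $uu^T$ by $X$. Let $\mathcal C$ be the convex set of matrices $X\succeq0$ with $X_{00}=1$ and trace at most 2 on every block, which satisfy
$$\|\mathbb E_X\mathcal A(u,u)\|_\Gamma\le\delta,\qquad\mathbb E_X\|\mathcal A(w,u)-u_0\gamma\|_2^2\le2\delta^2\tag{2}$$
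for all listed pairs $(w,\gamma)$. It contains $X^*=u^*u^{*T}$.

By Lemma 5, the current norm will always be at most the initial one, so the constraints have polynomially bounded coefficients. The matrix $X^*$ satisfies the trace bounds and (2) with constant slack. Adding a small multiple of $\mathrm{diag}(0,1,\dots,1)$ to $X^*$ shows that $\mathcal C$ contains a ball of inverse polynomial radius in the hyperplane $X_{00}=1$.

The ellipsoid method therefore finds, in polynomial time, a point of $\mathcal C$ that minimizes a linear function up to $1/2$ (Grötschel et al., 1988). Our objectives have polynomial magnitude, so the point can be taken on a grid of inverse polynomial mesh. This keeps bit sizes polynomial throughout.

Each *step* of the phase first computes $Y\in\mathcal C$ such that
$$\varphi:=\langle Y,Y\rangle\le\max(2,4\psi),\qquad\text{where }\psi:=\langle Y,X^*\rangle.\tag{3}$$
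This needs no advice, and is done by a Frank–Wolfe descent. Let $M'\ge2$ be a polynomial bound for $\langle X,X\rangle$ on $\mathcal C$, and start from any $Y\in\mathcal C$. While $\varphi>2$, find $X\in\mathcal C$ minimizing $\langle X,Y\rangle$ up to $1/2$.

- If $\langle X,Y\rangle>\varphi/2$, stop. Then $\psi\ge\varphi/2-1/2\ge\varphi/4$.
- Otherwise replace $Y$ by $(1-\tau)Y+\tau X$, with $\tau=1/M'$. The new value of $\varphi$ is at most $(1-\tau)\varphi+\tau\le\varphi-\tau$.

There are at most $M'^2$ iterations. One bit of advice then tells whether $\psi\ge\Phi$.

#### Exchange steps: $\psi\ge\Phi$

Let $w'$ be a sample of $Y$. By (2) and (S1),
$$\mathbb E\|\mathcal A(w',w')\|_2^2\le2(\varphi+1),\qquad\mathbb E\|\mathcal A(v_j,w')\|_2^2\le4\omega_k^2,$$
$$\mathbb E(w'_0)^2=1,\qquad\mathbb E\|\mathcal A(w',u^*)\|_2^2=\psi.$$
By Markov's inequality, there is $C_1\ge1$, depending only on $k$, such that
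$$\|\mathcal A(w',w')\|_\Gamma\le C_1\sqrt{\varphi+1},\qquad\|\mathcal A(v_j,w')\|_\Gamma\le C_1,\qquad|w'_0|\le C_1$$
all hold except with probability $1/16$. By (S2) and (S3), with probability at least $1/16$ they hold together with
$$\|\mathcal A(w',u^*)\|_\Gamma\ge\sqrt\psi/2,\qquad|w'|_*\le s.$$

Divide $w'$ by an integer between $C_1(\varphi+1)^{1/4}$ and twice this number, and call the result $w$. On the event above, $w$ and the $v_j$ together satisfy the bounds (1). As $\varphi+1\le5\psi$ by (3),
$$\|\mathcal A(w,u^*)\|_\Gamma\ge\frac{\sqrt\psi}{4C_1(5\psi)^{1/4}}\ge\rho+1,$$
provided $\Phi$ is large enough. This fixes $\Phi$.

The advice gives a reading $\gamma$ of $w$, and $\|\gamma\|_\Gamma\ge\rho$. We exchange $(w,\gamma)$ into the frame by Lemma 5. The norm does not increase, so the result is again a frame. A new phase begins.

#### Ordinary steps: $\psi<\Phi$

Now $\varphi\le4\Phi$. Let $c$ be column $0$ of $Y$, so that $c_0=1$ and $Y-cc^T\succeq0$. Let $e$ be a sample of $Y-cc^T$, so that $e_0=0$. Put $p=\mathcal A(c,c)$. By monotonicity,
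$$\|p\|_2^2\le4\Phi,\qquad\|\mathcal A(c,u^*)\|_2^2\le\Phi,\qquad\mathbb E\|\mathcal A(e,u^*)\|_2^2\le\Phi.$$
Expectations here are conditional on the past. The constraints (2) become
$$\|p+\mathbb E\mathcal A(e,e)\|_\Gamma\le\delta,\qquad\|\mathcal A(w,c)-\gamma\|_2^2+\mathbb E\|\mathcal A(w,e)\|_2^2\le2\delta^2.\tag{4}$$
We add $c$ and $e$ to the list, with readings given by the advice, and go to the next step.

Partition the ball $\|p\|_2^2\le4\Phi$ into $L$ grid cells of diameter at most $\eta$ for $\|\cdot\|_\Gamma$. A step *visits* the cell that contains its $p$. This cell is known before $e$ is drawn. We stop the phase when some cell has been visited $r+1$ times. A phase thus has at most $R=Lr+1$ ordinary steps.

Each of the following events has probability at most $1/100$ in a phase.

- **(E1)** For some cell, the sum of $\mathcal A(e,e)-\mathbb E\mathcal A(e,e)$ over its visits after the first has $\Gamma$-norm greater than $\eta r$. These terms are martingale differences, so by (S1) the probability is at most $8k\Phi L/(\eta^2r)$. We choose for $r$ a large perfect square.
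- **(E2)** For some cell, the sum of $e$ over these visits has $|\cdot|_*$ greater than $s\sqrt r$. The bound follows from (S3).
- **(E3)** Some $e$ satisfies $\|\mathcal A(w,e)\|_\Gamma>\eta/r$ for a vector $w$ on the list at the start of its step. There are at most $R(k+2R)$ such pairs, so by (4) it suffices to choose $\delta$ small.
- **(E4)** Some $e$ satisfies $\|\mathcal A(e,u^*)\|_2^2>100R\Phi$. The bound follows from Markov's inequality.

Outside (E4), the ordinary steps of a phase use $O(1)$ bits of advice.

#### The final correction

Suppose that a cell is visited $r+1$ times and that none of (E1)–(E4) occurs. Take $c$ from the first visit and $e_1,\dots,e_r$ from the others. Set
$$u=c+r^{-1/2}(e_1+\dots+e_r).$$

In $\mathcal A(u,u)$, the diagonal terms $\mathcal A(c,c)+\frac1r\sum_i\mathcal A(e_i,e_i)$ have norm at most $\eta+\delta+\eta$. The three contributions are the diameter of the cell, the first bound in (4), and the noise in (E1). The cross terms have norm at most $3\eta$, since (E3) does not occur. Using (4) once more, we obtain
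$$\|\mathcal A(u,u)\|_\Gamma\le6\eta,\qquad\|\mathcal A(u,v_j)-\gamma_j\|_\Gamma\le2\eta.$$

For $y=\sum_jt_j\gamma_j$ with $\|y\|_\Gamma\le1/2$, let $\bar u=u+\sum_jt_jv_j$. By (1),
$$\mathcal A(\bar u,\bar u)=2y+E(y),\qquad\|E(y)\|_\Gamma\le6\eta+2\eta+\tfrac14\le1.$$
By Brouwer's theorem, $y\mapsto-E(y)/2$ has a fixed point in this ball. There $\mathcal A(\bar u,\bar u)=0$.

On the whole ball, $\bar u_0\ge1/2$ and $|\bar u|_*\le\sqrt2+3s/2\le2s$. Dividing the zero by $\bar u_0$ gives $x$ with $|x|_*\le4s$, and $g(x)$ is within $8s\varepsilon$ of $z$ in each coordinate. A search over a grid of inverse polynomial mesh in $(t_1,\dots,t_k)$ therefore finds a point with error at most $9s\varepsilon$.

#### Removing the advice

In any frame, the matrix with columns $\mathcal A(v_j,u^*)$ has polynomially bounded entries. It equals $\Gamma(I+E)$, where the columns of $E$ have $\ell_1$-norm at most $\delta\le1/2$. So $|\det\Gamma|$ is polynomially bounded, while it starts at $\varepsilon^k$.

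By Lemma 5, the sum of $\log\|\gamma\|_\Gamma$ over all exchanges is then $O(\log dM)$. This bounds both the number of phases and the total advice by $O(\log dM)$.

Each phase avoids (E1)–(E4) and ends with a new frame or a solution with probability at least $0.96/16$. The whole run thus succeeds with inverse polynomial probability. This remains true when the advice is replaced by coin tosses. We abort runs that exceed the time bound, and discard points with $|x|_*>4s$.

Finally, we repeat the procedure polynomially many times for each point $z$ of $\varepsilon\mathbb Z^k$ in a bounding box of $g(\mathbf x)$. A union bound over these polynomially many points ends the proof. ∎

## 4. Refinement: exact ranges by preconditioning

Proposition 4 does not prove any prescribed value reachable. The image may have exponentially thin parts or gaps, and a small error need not be correctable. We now precondition inputs and outputs so that a constant accuracy is enough.

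Let $F:\mathbb R^d\to\mathbb R^n$ be quadratic, with data $A_j,b_j$. Let $J(x)$ be half its Jacobian, with rows $(A_jx+b_j)^T$.

**Proposition 6.** Fix $n$. Suppose that $J(x)J(x)^T\succeq\sigma^2I$ on $\mathbf x$, for a given rational $\sigma\in(0,1/2]$. In time polynomial in $\ell$ and in the bit sizes of $F$ and $\sigma$, a randomized algorithm lists points $y$ with
$$|y|_*\le S:=S(n^2+n+1,N+1).$$
With probability at least $1-2^{-\ell}$, they satisfy $F(\mathbf x)\subseteq\bigcup_yF(B(y,1/4))$.

The number $\sigma$ may be exponentially small. This is what will allow us to remove the hypothesis in Section 4.3.

### 4.1 A rational family of preconditioners

For $\Lambda\in\mathbb R^{n\times n}$, let $A_j^\Lambda,b_j^\Lambda$ be the data of $\Lambda F$. For $P\succ0$, put
$$P^\flat=\Big(I+\sum_jA_j^\Lambda PA_j^\Lambda\Big)^{-1}.$$
We look for $P$ comparable to $P^\flat$.

Let $a\ge1$ be an integer bound on $\sum_j\|A_j\|$. Let $K$ be the least integer such that $\mu:=2^{2^K}\ge2^Ka^2/\sigma^2$. Then $2^K=O(\log(a/\sigma))$. Define
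$$P_0=I/\mu,\qquad P_{i+1}=\tfrac12\big(P_i+P_i^\flat/t_i\big),\qquad t_i=4\cdot2^{2^{K-i}},$$
and let $P(\Lambda)=P_K$.

**Lemma 7.** The matrices $P=P(\Lambda)$ and $P^\flat$ are rational functions of $\Lambda$, defined for all real $\Lambda$. They have polynomial degree and can be computed in polynomial time. If $\|\Lambda\|\le\mu/a$, then
$$\frac I{2^K\mu}\preceq P\preceq I,\qquad\|P^{1/2}A_j^\Lambda P^{1/2}\|\le1,\qquad P^\flat\preceq64P.\tag{5}$$

*Proof.* Write $[P,P']=\max_j\|P^{1/2}A_j^\Lambda P'^{1/2}\|^2$. This is symmetric, and equals $\max_j\lambda_{\max}(P'^{1/2}A_j^\Lambda PA_j^\Lambda P'^{1/2})$. So it is monotone, subadditive and positively homogeneous in each argument, and $[P,P^\flat]\le1$.

We show by induction that
$$P_i\preceq I,\qquad[P_i,P_i]\le1,\qquad P_i^\flat\preceq t_i^2P_i.$$
This holds for $i=0$, as $\|A_j^\Lambda\|\le\mu$ and $t_0=4\mu$. If it holds for $i$, then $P_{i+1}\preceq I$ and $[P_i^\flat,P_i^\flat]\le t_i^2[P_i,P_i^\flat]\le t_i^2$. Hence
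$$[P_{i+1},P_{i+1}]\le\tfrac14(1+2/t_i+1)\le1.$$
Since $P_{i+1}\succeq P_i/2$, we also have
$$P_{i+1}^\flat\preceq2P_i^\flat\preceq4t_iP_{i+1}=t_{i+1}^2P_{i+1}.$$
As $t_K=8$ and $P_K\succeq2^{-K}P_0$, this proves (5).

For the degree, suppose that $P_i=UW^{-1}V$, where $U,V$ are constant, and $W$ is affine in $\Lambda$ and invertible for all real $\Lambda$. Let $W'$ be block diagonal with $n$ copies of $W$. Then $\sum_jA_j^\Lambda P_iA_j^\Lambda=U'W'^{-1}V'$, with $U',V'$ affine in $\Lambda$. By the Schur complement formula, $P_i^\flat$ is the upper left block of
$$\begin{pmatrix}I&U'\\-V'&W'\end{pmatrix}^{-1}.$$
So $P_{i+1}$ has a representation of the same kind, whose size is $n+1$ times that of $W$, plus $d$. The final size is at most $d(n+2)^K$, which is polynomial. Cramer's rule and interpolation in the $n^2$ variables complete the proof. ∎

**Example 1.** Let $n=1$ and $F(x)=\sum_ia_ix_i^2$. Then $P$ is diagonal, and (5) says that $P_{ii}$ is comparable to $\min(1,1/|\Lambda a_i|)$. The single parameter $\Lambda$ adapts the metric to all the scales $a_i$ at once.

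### 4.2 Regular charts

Let $T$ be the Cholesky factor of $P=P(\Lambda)$, so that $TT^T=P$. Let $c$ be the minimizer of
$$\Psi(x)=|x|^2+\sum_j|T^T(A_j^\Lambda x+b_j^\Lambda)|^2.$$
The quadratic part of $\Psi$ has matrix $(P^\flat)^{-1}$, and $c=-P^\flat\sum_jA_j^\Lambda Pb_j^\Lambda$.

The *chart* of $\Lambda$ consists of $c$, $T$ and
$$\hat A_j=T^TA_j^\Lambda T,\qquad\hat b_j=T^T(A_j^\Lambda c+b_j^\Lambda).$$
These are the data of the map $\hat F(h)=\Lambda(F(c+Th)-F(c))$. Its half Jacobian is $\hat J(h)=\Lambda J(c+Th)T$. Let $H=8\lceil\sqrt{d+n}\rceil$.

**Lemma 8.** For each $x^*\in\mathbf x$, there are an invertible $\Lambda$ and a vector $h^*$ such that
$$x^*=c+Th^*,\qquad\hat J(h^*)\hat J(h^*)^T=I.$$
Moreover $\|T\|,\|\hat A_j\|\le1$ and $|h^*|,|c|,|\hat b_j|\le H$.

*Proof.* Consider the map
$$\Lambda\mapsto\big(J(x^*)P(\Lambda)J(x^*)^T\big)^{-1/2}$$
on the ball $\|\Lambda\|\le\mu/a$. It is continuous, and by (5) its values have norm at most $\sqrt{2^K\mu}/\sigma\le\mu/a$. Brouwer's theorem gives a fixed point $\Lambda$. It is invertible, and $\Lambda J(x^*)PJ(x^*)^T\Lambda^T=I$. Set $h^*=T^{-1}(x^*-c)$.

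We have
$$\Psi(c)+(x^*-c)^T(P^\flat)^{-1}(x^*-c)=\Psi(x^*)=|x^*|^2+n\le d+n.$$
The first term bounds $|c|^2$ and $|\hat b_j|^2$. The second is at least $|h^*|^2/64$ by (5). The bounds on $T$ and $\hat A_j$ also follow from (5). ∎

*Proof of Proposition 6.* To a chart, associate the quadratic map
$$G(x,h)=\big(\hat F(h),\ \hat J(h)\hat J(h)^T,\ |x-c-Th|^2\big)$$
on $\mathbf x\times B(0,H)$. It has $n^2+n+1$ outputs and, after rescaling $h$, it has $N+1$ blocks.

Let $\nu=1/(64n)$. There is an inverse polynomial $\tau$ with the following property. If the entries of a chart lie in $[-H,H]$ and are each changed by at most $\tau$, then $G$ changes by at most $\nu/3$ on $S\cdot(\mathbf x\times B(0,H))$.

By Lemma 7 and the determinantal formulas for the Cholesky factor, each entry of the chart has the form $r_1(\Lambda)\sqrt{r_2(\Lambda)}$. Here $r_1$ and $r_2>0$ are rational functions of polynomial degree, computable in polynomial time. The position of this entry relative to a rational $\theta$ is determined by the signs of $r_1$ and $r_1^2r_2-\theta^2$.

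Take all entries and all $\theta\in\tau\mathbb Z\cap[-H-1,H+1]$. This gives polynomially many sign conditions in $n^2$ variables, and (QE) lists their realizable sign vectors. We thus obtain polynomially many *rounded charts*. Every chart with entries in $[-H,H]$ is within $\tau$ of one of them, entry by entry.

Apply Proposition 4, with accuracy $\nu/3$, to the map $G$ of each rounded chart. The coefficients of these maps are polynomially bounded. We output the $x$-parts of all the points found, and increase $\ell$ to allow a union bound.

Let $x^*\in\mathbf x$, and take the chart and $h^*$ of Lemma 8. If the calls succeed, one of the points $(y,h)$ found satisfies $|G(y,h)-G(x^*,h^*)|\le\nu$ for this exact chart. Thus
$$|\hat F(h)-\hat F(h^*)|\le\nu,\qquad\hat J(h)\hat J(h)^T\succeq I/2,\qquad|y-c-Th|\le1/8.$$

For $t\in\mathbb R^n$ with $|t|\le\nu$, let $h'=h+\hat J(h)^+t$, where $^+$ denotes the pseudo-inverse. Then $|h'-h|\le\sqrt2\nu\le1/8$. Since $\|\hat A_j\|\le1$,
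$$\hat F(h')-\hat F(h^*)=2t+E(t),\qquad|E(t)|\le\nu+2\sqrt n\,\nu^2\le2\nu.$$
Brouwer's theorem gives $t$ with $\hat F(h')=\hat F(h^*)$. As $\Lambda$ is invertible, $F(c+Th')=F(x^*)$. As $\|T\|\le1$, we have $|c+Th'-y|\le1/4$. ∎

### 4.3 Proof of Theorem 3

Let $S=S(n^2+n+1,N+2)$ and $Q=m+2S+1$. Take $\Delta$ from Lemma 2, and let $\sigma=\min(1,\Delta)/(2S+2)$. Define
$$F(x,t)=f(2x)+2\sigma t,$$
where $t\in\mathbb R^n$ forms one more block. This map satisfies the hypothesis of Proposition 6.

For each point $(y,t)$ returned by that proposition, round $2y$ to the nearest point of $Q^{-1}\mathbb Z^m$. Let $B_1,\dots,B_q$ be the unit balls centered at these points. They always lie in $(2S+2)\mathbf x$.

Suppose that the call succeeds. Then every point of $f(2\mathbf x)$ equals $f(x')+2\sigma t'$, with $x'$ in some $B_i$ and $|t'|\le S+1$. So it is within $\Delta$ of $U=\bigcup_if(B_i)$.

The set $\mathbf x$ is covered by the unit balls centered at its points in $Q^{-1}\mathbb Z^m$, and these balls lie in $2\mathbf x$. Applying Lemma 2 to each of them gives
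$$f(\mathbf x)\subseteq U\subseteq f((2S+2)\mathbf x).$$
Lemma 1 describes $U$ in polynomial time. We obtain $\mathcal I$ by running this construction on $x\mapsto f(x/(2S+2))$.

If $N$ exceeds a constant depending on $n$, then $2S+2\le C\sqrt{\ln2N}$ with $C$ absolute. For smaller $N$, we compute $f(\mathbf x)$ exactly. Append the $N$ squared block norms to the outputs, and apply Lemma 1 on $B(0,N)$. Then require the added outputs to be at most 1, and eliminate them by (QE). ∎

**Remark 1.** Preimages can also be computed. For a rational $z\in\mathcal I$, one solves $f(x)=z$ on each of the balls, or on $\mathbf x$ itself when $N$ is small. Each system has a fixed number of quadratic constraints, and inequalities become equations by adding squared slack variables. Theorem 1.2 of Grigoriev and Pasechnik (2005) returns an exact algebraic solution of such a system in polynomial time, when there is one.

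## 5. Applications

As in Theorem 3, the guarantees of precision below hold with high probability, and soundness always holds.

### 5.1 Robust ranges of Taylor models

Let $\phi(w,u)=\alpha(u)+\beta(w,u)$, where $u\in\mathbf x$ is the control and $w\in\mathbf w$ is the disturbance. We suppose that $\alpha$ is quadratic, and that $\beta$ is continuous in $u$ with values in a rational box $\mathcal O_\beta\subseteq\mathbb R^n$. This is the splitting of Goubault and Putot (2021), with the whole effect of $w$ placed in the remainder. The robust range is the set of $z$ satisfying the AE proposition
$$\forall w\in\mathbf w\ \exists u\in\mathbf x:\ \phi(w,u)=z.$$

A *patch* in a set $\mathbf y$ is an affine map $p(t)=x+\sum_it_iv_i$ from $[-1,1]^n$ to $\mathbf y$. It *certifies* $z$ if there is an invertible matrix $\Lambda$ such that
$$t_i\,\big(\Lambda(\alpha(p(t))+b-z)\big)_i\ge0$$
for all $i$, all $b\in\mathcal O_\beta$ and all $t\in[-1,1]^n$ with $|t_i|=1$. Let $\mathrm{Cert}(\mathbf y)$ be the set of values certified by some patch in $\mathbf y$. By the Poincaré–Miranda theorem, $\mathrm{Cert}(\mathbf x)$ is contained in the robust range.

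We can search all centers, directions and preconditioners at once.

**Corollary 9.** For fixed $n$, one can compute in randomized polynomial time a set $\mathcal I$ with
$$\mathrm{Cert}(\mathbf x/\kappa')\subseteq\mathcal I\subseteq\mathrm{Cert}(\mathbf x),\qquad\kappa'=(n+1)\kappa_{(n+1)N}.$$

*Proof.* The coefficients of the polynomial map $\alpha\circ p$ form a quadratic function of $(x,v_1,\dots,v_n)$, with a fixed number of outputs. Apply Theorem 3 to it on $(\mathbf x/(n+1))^{n+1}$. Every coefficient vector obtained comes from a patch in $\mathbf x$.

Conversely, a patch in $\mathbf x/\kappa'$ has $x,v_i\in\mathbf x/\kappa'$, by convexity and symmetry. So its coefficient vector is obtained. Certification is a first-order condition on $z$ and these coefficients, in a fixed number of variables. We conclude by (QE). ∎

### 5.2 Reachability of discrete-time systems

Consider a linear system driving a second one through a quadratic term:
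$$y^{k+1}=Ay^k+Bu^k,\qquad z^{k+1}=Dz^k+q(y^k,u^k).$$
The initial state is given, and each $u^k$ lies in $[-1,1]^p$. The state at time $K$ is a quadratic function of the $Kp$ inputs.

Theorem 3 thus applies to any fixed number of linear observations of this state. In time polynomial in $K$ and in the size of the system, it returns a set of observations that are all exactly reachable. This set contains every observation reachable with inputs bounded by $1/(C\sqrt{\ln2Kp})$. The state dimension is arbitrary. For more general systems, Corollary 9 applies to an order 2 Taylor model of the end-point map.

**Example 2.** The discrete nonholonomic integrator is
$$y^{k+1}=y^k+u^k\in\mathbb R^2,\qquad z^{k+1}=z^k+y_1^ku_2^k-y_2^ku_1^k,$$
started at the origin. The gradient of $z^K$ vanishes at the center of the input box. An extension that keeps only the linear part at the center therefore proves no set with interior reachable. For $K\ge2$, the end-point map is a submersion at points arbitrarily near the center. So the set given by Theorem 3 has non-empty interior in $\mathbb R^3$.

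### 5.3 Several indefinite constraints

**Corollary 10.** Fix $n$. Let $E_1,\dots,E_N\succeq0$ have a positive definite sum, and let $A_0,\dots,A_n$ be arbitrary symmetric matrices. Consider
$$\max\ x^TA_0x\quad\text{subject to}\quad x^TE_ix\le1\ \ (1\le i\le N),\qquad x^TA_jx\le1\ \ (1\le j\le n).$$
In randomized polynomial time, one can find an exactly feasible algebraic point whose value is at least the optimum divided by $2\kappa_N^2=O(\log2N)$.

*Proof.* Write $E_i=Z_iZ_i^T$ with $Z_i$ rational. The linear map $x\mapsto y=(Z_i^Tx)_i$ is injective. Let $V$ be its image and $x(y)$ a linear left inverse. Apply Theorem 3, with blocks $y_i$, to the outputs $x(y)^TA_jx(y)$ for $0\le j\le n$, and $\mathrm{dist}(y,V)^2$.

By (QE), maximize output $0$ over the points of $\mathcal I$ where outputs $1,\dots,n$ are at most 1 and the last output vanishes. An optimal $x$ divided by $\kappa_N$ is still feasible. So the value $v$ found is at least the optimum divided by $\kappa_N^2$.

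If $v\le0$, return $x=0$. Otherwise choose a rational threshold in $[v/2,v]$, and find a feasible point reaching it as in Remark 1. ∎

The limit of one indefinite constraint in He et al. (2008) is therefore a limit of the semidefinite relaxation only.

## 6. Limits of tractability

**Proposition 11.** Unless NP = RP, Theorem 3 fails for boxes in each of the following cases:

1. $n$ is part of the input;
2. $n=2$ and $f$ is cubic.

This remains true if $\kappa_N$ is replaced by any factor $\kappa(N)$ computable in time polynomial in $N$.

*Proof.* It suffices to reduce an NP-hard problem to pairs $(f,z)$ such that $z\in f(\mathbf x)$ for positive instances and $z\notin f(\mathbb R^m)$ for negative ones. One then under-approximates the range of $x\mapsto f(\kappa x)$ and tests whether $z\in\mathcal I$.

For the first case, reduce from Partition, with $f(x)=(x_1^2,\dots,x_m^2,\sum_ia_ix_i)$ and $z=(1,\dots,1,0)$.

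For the second, we use a construction of Nesterov (2003). Given a graph with edge set $E$ and clique number $\omega$, let
$$f(x,y)=\Big(|x|^2+|y|^2,\ \sum_{ij\in E}x_ix_jy_{ij}\Big).$$
By Motzkin and Straus (1965), the maximum of $\sum_{ij\in E}x_i^2x_j^2$ over $|x|=1$ is $\frac12(1-1/\omega)$. Maximize first over the direction of $y$, and then over $|x|$. This shows that on the unit sphere the second output ranges over $[-\theta_\omega,\theta_\omega]$, with $\theta_\omega^2=\frac2{27}(1-1/\omega)$. To decide whether $\omega\ge k$, take $z=(1,\theta)$ with $\theta$ rational and $\theta_{k-1}<\theta<\theta_k$. ∎

Some growth of the factor is also needed, already for one output. Arora et al. (2005) prove that, for some $\gamma>0$, it is quasi-NP-hard to approximate within $O(\log^\gamma N)$ the maximum of a quadratic form with zero diagonal over $\{-1,1\}^N$. This maximum equals the maximum over the box, and a factor $\kappa$ in Theorem 3 approximates it within $\kappa^2$. So $\kappa=o(\log^{\gamma/2}N)$ is impossible unless NP has randomized quasi-polynomial algorithms.

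## 7. Conclusion and future work

For a fixed number of outputs, the joint range of a quadratic map can be under-approximated in randomized polynomial time. The loss on the inputs is of the same order as that of semidefinite rounding for one output. Unless NP = RP, order 2 is the highest order at which such a guarantee holds.

The algorithm has not been implemented, and its exponent is too large for direct use. It remains to reduce this exponent, to remove the randomization, and to treat disturbances that enter the quadratic part itself.
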